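# COUNTING INCOHERENT BINARY MASKS FOR PARTIAL FOURIER AND HADAMARD COMPRESSIVE IMAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A suitable Golay mask gives the Fourier and Hadamard transforms bounded coherence with the Haar wavelet and the block DCT. We ask how many $\pm1$ masks reach a prescribed coherence $\tau$. For one-dimensional masks of length $N=2^n$, we prove that the base-2 logarithm of this number is within a factor $1\pm\varepsilon$ of

$$N\,h\Big(\tfrac12-\tfrac12\sqrt{1-\tau^2/\Lambda}\Big),$$

uniformly for $\tau_0(\varepsilon)\le\tau\le\sqrt\Lambda$. Here $h$ is the binary entropy and $\Lambda$ is explicit. In the block DCT case, the bound $\tau$ is required for all dyadic block sizes at once. For Fourier sampling of Haar wavelets, $\Lambda\sim\ln\ln N$. A sufficiently large constant coherence is then attained by $\exp(\Theta(N\ln\ln\ln N/\ln\ln N))$ masks, and a positive number of bits per sample first becomes possible at coherence of order $\sqrt{\ln\ln N}$. The same order is necessary and sufficient for sub-Gaussian random masks.

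***Index Terms*—** Compressed sensing, coherence, Golay sequence, Haar wavelet, discrepancy, Riesz product.

## 1. INTRODUCTION

Many compressive imaging systems multiply the signal by a $\pm1$ mask, apply a fast transform and keep $M$ of the $N$ outputs at random. The sampling operator is

$$\mathbf\Phi=\frac1{\sqrt M}\mathbf{RTD},\qquad \mathbf D=\operatorname{diag}(\mathbf d),\tag{1}$$

where $\mathbf R$ selects rows, $\mathbf T$ is the Fourier or Walsh–Hadamard matrix and $\mathbf d\in\{\pm1\}^N$. For signals that are sparse under a transform $\mathbf\Psi$, the standard recovery guarantees are governed by the coherence $\mu(\mathbf{TD\Psi}^T)$.

Random signs give coherence $\mathcal O(\sqrt{\log N})$ with any fixed basis. Gan, Liu and Shen [1] obtained coherence at most $\sqrt2$ with the Haar wavelet, and at most $2$ with every dyadic block DCT, by using Golay sequences. Their family has only $N$ members up to sign, and they note that it gives up the universality of random signs. This suggests a question. *How much freedom must be given up to lower the coherence? Is the scarcity of good masks a defect of the construction, or is it unavoidable?*

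In this paper, we answer the question by counting all masks of coherence at most $\tau$. Theorem 1 gives the exponent asymptotically, including its leading constant, for $\tau$ ranging from a large constant up to the level at which the rate tends to one. For the Haar wavelet, bounded coherence forces the rate to zero. However, once the bound is a large enough constant, the rate decays only like $\ln\ln\ln N/\ln\ln N$. The count has a simple description: to first order in the exponent, there are as many good masks as there are points in a Hamming ball, of relative radius $\frac12-\frac12\sqrt{1-\tau^2/\Lambda}$.

Section 2 reviews random and Golay masks. Section 3 states and proves the counting theorem. Section 4 applies it to random masks and to infinite sequences, and Section 5 concludes.

*Notations:* Throughout, $N=2^n$ and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. The Fourier matrix $\mathbf F$ and the Walsh–Hadamard matrix $\mathbf W$ have entries of modulus one. The rows $w_j$ of $\mathbf W$ are the Walsh functions. The Haar matrix $\mathbf H$ and the Type-II DCT matrix $\mathbf C$ are orthonormal. The matrix $\hat{\mathbf C}$ stacks the block DCT matrices of *all* block sizes $1,2,4,\dots,N$. We write $\mu(\mathbf A)$ for the largest modulus of an entry of $\mathbf A$, and $|\cdot|$ for the Euclidean norm of a vector or the size of a set. The function $h$ is the binary entropy in bits.

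## 2. REVIEW

If $\mathbf\Psi$ is orthonormal, a fixed $K$-sparse signal is recovered with high probability from $\mathcal O(\mu^2K\log N)$ measurements, where $\mu=\mu(\mathbf{TD\Psi}^T)$ [2]. For independent random signs, $\mu=\mathcal O(\sqrt{\log N})$ with high probability [3].

To describe the Golay bounds, let $I$ range over the dyadic intervals of $\{0,\dots,N-1\}$. For $|I|\ge2$, let $\chi_I$ equal $1$ on the left half of $I$ and $-1$ on the right half. Consider the sums

$$|I|^{-1/2}\sum_{i\in I}d_i\,s(i)\,e(i\theta).\tag{2}$$

We define three norms as the largest modulus of (2) over all $I$ and the following patterns $s$ and frequencies $\theta$:

- $\nu_W(\mathbf d)$: all Walsh functions $s$, and $\theta=0$;
- $\nu_F(\mathbf d)$: $s\in\{1,\chi_I\}$, and all real $\theta$;
- $\nu_{WF}(\mathbf d)$: all Walsh functions $s$, and all real $\theta$.

Since a cosine is the mean of two exponentials,

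$$\begin{aligned}\mu(\mathbf{FDH}^T)&\le\nu_F(\mathbf d),&\mu(\mathbf{WDH}^T)&\le\nu_W(\mathbf d),\\ \mu(\mathbf{FD}\hat{\mathbf C}^T)&\le\sqrt2\,\nu_F(\mathbf d),&\mu(\mathbf{WD}\hat{\mathbf C}^T)&\le\sqrt2\,\nu_{WF}(\mathbf d).\end{aligned}\tag{3}$$

Let $\mathbf g$ be the Golay–Rudin–Shapiro sequence $g_i=(-1)^{\sum_l i_li_{l+1}}$, where $i_l$ are the binary digits of $i$. On any dyadic interval, the product of $\mathbf g$ with a Walsh function is a Golay sequence of the standard form [4]. Its Fourier transform therefore has modulus at most $\sqrt{2|I|}$. As $\chi_I$ is the restriction of a Walsh function,

$$\max\{\nu_W(\mathbf g),\nu_F(\mathbf g)\}\le\nu_{WF}(\mathbf g)\le\sqrt2.\tag{4}$$

Together, (3) and (4) give the bounds of [1] for $\mathbf g$; see also [5].

We also need the Burkholder–Gundy inequality [6]. Write $Y^*=\max_k|Y(k)|$. If $Y$ is a square-integrable martingale with $Y(0)=0$ and increments $\Delta_i$, then, with an absolute constant $C$,

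$$\mathbb E\,Y^*\le C\,\mathbb E\Big(\sum_i\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]\Big)^{1/2}.\tag{5}$$

## 3. THE NUMBER OF INCOHERENT MASKS

### 3.1. Main Result

**Definition 1.** *For a pair $(\mathbf T,\mathbf\Psi)$, let $\mathcal N(\tau)$ be the number of $\mathbf d\in\{\pm1\}^N$ with $\mu(\mathbf{TD\Psi}^T)\le\tau$. Let $\Lambda$ be given by Table 1, and put*

$$\phi(\beta)=h\Big(\frac{1-\sqrt{1-\beta}}2\Big)\quad(0\le\beta\le1),\qquad\phi(\beta)=1\quad(\beta>1).$$

**Table 1.** The value of $\Lambda$ for $N=2^n$

| $\mathbf\Psi$ | $\mathbf T=\mathbf F$ | $\mathbf T=\mathbf W$ |
|---|---|---|
| Haar wavelet $\mathbf H$ | $\ln n$ | $2\ln n$ |
| All dyadic block DCTs $\hat{\mathbf C}$ | $2\ln n$ | $2\ln N$ |

Thus $\phi(\beta)$ is the entropy of a random sign of variance $\beta$. On $[0,1]$,

$$\phi(\beta)=1-\frac1{\ln2}\sum_{k\ge1}\frac{(1-\beta)^k}{2k(2k-1)}.$$

Hence $\phi$ is nondecreasing and concave. Since $\phi(0)=0$, we have $\phi(c\beta)\le c\,\phi(\beta)$ for $c\ge1$, and $\phi(\beta)\ge\beta$ on $[0,1]$.

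**Theorem 1.** *For every $\varepsilon>0$ there is a $\tau_0$ such that, for each pair in Table 1, every $N=2^n$ and every $\tau$ with $\tau_0\le\tau\le\sqrt\Lambda$,*

$$(1-\varepsilon)\,N\phi(\tau^2/\Lambda)\le\log_2\mathcal N(\tau)\le(1+\varepsilon)\,N\phi(\tau^2/\Lambda).\tag{6}$$

*The same holds for the pair $(\mathbf W,\mathbf C)$, with $\Lambda=2\ln N$.*

In particular, $N^{-1}\log_2\mathcal N(\sqrt{\beta\Lambda})\to\phi(\beta)$ for fixed $0<\beta\le1$. At the other end of the range, $\phi(\beta)\sim\frac\beta4\log_2\frac1\beta$ as $\beta\to0$. So for the Haar wavelet and a fixed, sufficiently large $\tau$, the exponent has order $N\ln\ln\ln N/\ln\ln N$.

The condition $\tau_0\le\sqrt\Lambda$ forces $N$ to be large, which we assume from now on.

### 3.2. Upper Bound

The upper bound holds for any tight frame whose vectors are spread out and are rarely close to one another.

**Lemma 1.** *Fix $0<\eta\le1/10$ and an integer $r\ge3$. Let $L\le N$ be sufficiently large in terms of $\eta$ and $r$. Suppose that a list of $NL$ unit vectors $\psi\in\mathbb R^N$ satisfies*

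$$\sum_\psi\psi\psi^T=L\,\mathbf I,\qquad\max_\psi\|\psi\|_\infty\le2N^{-1/4},\qquad\max_\psi\sum_{\psi'}|\langle\psi,\psi'\rangle|^r\le L^\eta.\tag{7}$$

*Let $\mathcal A$ be the set of $\mathbf d\in\{\pm1\}^N$ with $|\langle\mathbf d,\psi\rangle|\le\tau$ for all $\psi$. Then*

$$\log_2|\mathcal A|\le N\phi\Big(\frac{\tau^2}{2(1-5\eta)\ln L}\Big).$$

*Proof.* Put $\lambda=\ln L\le\ln N$, number the coordinates $1,\dots,N$, and write $\operatorname{avg}$ for the mean over the list. By (7), $\operatorname{avg}\psi_i^2=1/N$, and $\operatorname{avg}\langle\mathbf d,\psi\rangle^2=1$ for every sign vector. We may therefore assume that $\mathcal A\ne\emptyset$ and $1\le\tau^2\le2\lambda$.

*Step 1: entropy and variance.* Let $X$ be uniform on $\mathcal A$. Set

$$m_i=\mathbb E[X_i\mid X_1,\dots,X_{i-1}],\qquad v_i=1-m_i^2,\qquad\bar v=\frac1N\sum_i\mathbb Ev_i.$$

The chain rule and concavity give $\log_2|\mathcal A|=\sum_i\mathbb E\phi(v_i)\le N\phi(\bar v)$. It suffices to show that

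$$\bar v\le\frac{\tau^2}{2(1-5\eta)\lambda}.\tag{8}$$

*Step 2: revealing the variances in advance.* Let $\epsilon=N^{-1/10}$. For each value of $X$ we choose a set $S=S(X)$ of coordinates with

$$\Big|\epsilon^{-1}\sum_{i\in S}\psi_i^2-\sum_iv_i\psi_i^2\Big|\le\epsilon\quad\text{for all }\psi.\tag{9}$$

To see that one exists, include each $i$ independently with probability $\epsilon v_i$. Since $\sum_i\psi_i^4\le4N^{-1/2}$, Hoeffding's inequality bounds the probability that (9) fails by $2N^2\exp(-N^{1/10}/2)<1$. Averaging (9) over $\psi$ gives $|S|\le2\epsilon N$, so the entropy of $S$ is at most $Nh(2\epsilon)$.

Let $\mathcal F_i=\sigma(S,X_1,\dots,X_i)$, $m_i'=\mathbb E[X_i\mid\mathcal F_{i-1}]$ and $v_i'=1-m_i'^2$. Pinsker's inequality and the chain rule for mutual information give $\sum_i\mathbb E(m_i-m_i')^2\le2Nh(2\epsilon)$. Therefore

$$\frac1N\sum_i\mathbb E|v_i-v_i'|\le2\sqrt{2h(2\epsilon)}\le\lambda^{-2}.$$

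Define the martingale differences

$$\xi_i=\frac{\min(v_i,v_i')}{v_i'}\,(X_i-m_i'),$$

with $\xi_i=0$ if $v_i'=0$. Since $\mathbb E[X_i\xi_i\mid\mathcal F_{i-1}]=\min(v_i,v_i')$, they satisfy

$$|\xi_i|\le2,\qquad\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\le v_i,\qquad\frac1N\mathbb E\langle X,\xi\rangle\ge\bar v-\lambda^{-2}.\tag{10}$$

*Step 3: Riesz products.* Define the $\mathcal F_0$-measurable quantities

$$V_\psi=\epsilon^{-1}\sum_{i\in S}\psi_i^2+\lambda^{-2},\qquad t_\psi=\sqrt{2(1-4\eta)\lambda/V_\psi}.$$

By (9) and $\epsilon\le\lambda^{-2}$,

$$t_\psi^2\sum_iv_i\psi_i^2\le2(1-4\eta)\lambda,\qquad1\le t_\psi\le\lambda^2,\qquad\operatorname{avg}\mathbb EV_\psi\le\bar v+2\lambda^{-2}.\tag{11}$$

Also $|t_\psi\psi_i\xi_i|\le\eta/2$. Hence $Z_\psi(k)=\prod_{i\le k}(1+t_\psi\psi_i\xi_i)$ is a positive martingale starting at $1$.

For a family $Y=(Y_\psi)$ of adapted processes, put

$$\mathcal B(Y)=\operatorname{avg}\mathbb E\big[t_\psi^{-1}Y_\psi(N)\langle X,\psi\rangle\big],\qquad(JY)_\psi(k)=t_\psi\sum_{i\le k}Y_\psi(i-1)\psi_i\xi_i.$$

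Since $\langle X,\psi\rangle\le\tau$, positivity of $Z$ and (11) give

$$\mathcal B(Z)\le\tau\operatorname{avg}\mathbb E\,t_\psi^{-1}\le\tau\sqrt{\frac{\bar v+2\lambda^{-2}}{2(1-4\eta)\lambda}}.\tag{12}$$

Let $Z'=Z\cdot1\{Z\le L^{1-2\eta}\}$ and $Z''=Z-Z'$. Iterating $Z=1+JZ$ yields

$$Z=1+J1+\sum_{q=2}^{r-1}J^q1+J^rZ'+J^rZ''.\tag{13}$$

Replacing some of the $\psi$ by $-\psi$ changes none of $S$, $\xi$ and $t_\psi$. We may thus assume from the outset that $\mathcal B(1)\ge0$. By (7) and (10),

$$\mathcal B(J1)=\frac1N\mathbb E\langle X,\xi\rangle\ge\bar v-\lambda^{-2}.\tag{14}$$

*Step 4: the higher-order terms.* Let $\Pi_s=N\operatorname{avg}_{\psi,\psi'}|\langle\psi,\psi'\rangle|^s$. Then $\Pi_2=1$ and $\Pi_r\le L^{\eta-1}$. Hölder's inequality gives $\Pi_3\le L^{(\eta-1)/(r-2)}$.

We have $\mathcal B(J^qY)=\mathbb E\langle X,E\rangle$, where

$$E=\sum_{i_1<\dots<i_q}c_{i_1\dots i_q}\,\xi_{i_1}\cdots\xi_{i_q},\qquad c_{i_1\dots i_q}=\operatorname{avg}\,t_\psi^{q-1}Y_\psi(i_1-1)\,\psi_{i_1}\cdots\psi_{i_q}\,\psi.$$

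The vector $c_{i_1\dots i_q}$ is $\mathcal F_{i_1-1}$-measurable. Apply orthogonality of martingale differences and $\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\le1$ to the indices $i_q,\dots,i_1$ in turn. This gives $\mathbb E|E|^2\le\sum\mathbb E|c_{i_1\dots i_q}|^2$. Extending the sum to all $q$-tuples, expanding the squares and using $|X|^2=N$, we obtain

$$\mathcal B(J^qY)^2\le N\operatorname{avg}_{\psi,\psi'}\sum_i\mathbb E\big[(t_\psi t_{\psi'})^{q-1}Y_\psi(i-1)Y_{\psi'}(i-1)\big]\psi_i\psi_i'\,\langle\psi,\psi'\rangle^q.$$

For $Y=1$, the sum over $i$ supplies one more factor $\langle\psi,\psi'\rangle$. For $Y=Z'$, we use $\mathbb E[Z'_\psi Z'_{\psi'}]\le L^{1-2\eta}$ and $\sum_i|\psi_i\psi_i'|\le1$. Hence

$$\mathcal B(J^q1)^2\le\lambda^{4r}\Pi_3\quad(2\le q<r),\qquad\mathcal B(J^rZ')^2\le\lambda^{4r}L^{-\eta}.\tag{15}$$

*Step 5: the large values.* For $|y|\le\eta/2$, Taylor's formula gives

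$$(1+y)^{1+\eta}\le1+(1+\eta)y+\tfrac12\eta(1+2\eta)y^2.$$

Therefore $Z_\psi(k)^{1+\eta}\exp\big(-\tfrac12\eta(1+2\eta)t_\psi^2\sum_{i\le k}v_i\psi_i^2\big)$ is a supermartingale. By (11), $\mathbb EZ_\psi(N)^{1+\eta}\le L^{\eta(1+2\eta)(1-4\eta)}$. Doob's inequality now gives

$$\mathbb E(Z''_\psi)^*\le L^{-\eta(1-2\eta)}\,\mathbb E(Z_\psi^*)^{1+\eta}\le C_\eta L^{-8\eta^3}.$$

By (5), (10) and (11), $\mathbb E(JY)_\psi^*\le C\sqrt{2\lambda}\,\mathbb EY_\psi^*$ for every adapted $Y$. Consequently,

$$|\mathcal B(J^rZ'')|\le\tau\,(C\sqrt{2\lambda})^r\,C_\eta L^{-8\eta^3}.\tag{16}$$

Each bound in (15) and (16) is at most a polynomial in $\lambda$ times a negative power of $L=e^\lambda$. The corresponding terms of (13) thus contribute at most $\lambda^{-2}$ in total. With (12) and (14), this shows that

$$\bar v-2\lambda^{-2}\le\tau\sqrt{\frac{\bar v+2\lambda^{-2}}{2(1-4\eta)\lambda}}.$$

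If $\bar v\le1/(2\lambda)$, then (8) holds because $\tau\ge1$. Otherwise $2\lambda^{-2}\le4\bar v/\lambda$, and (8) follows for large $\lambda$. □

The next lemma finds such a frame in each imaging system.

**Lemma 2.** *Fix $0<\eta\le1/10$ and a pair from Theorem 1. There are constants $r$ and $c$ such that, for large $N$, some list satisfies (7) and*

$$\max_\psi|\langle\mathbf d,\psi\rangle|\le c\,\mu(\mathbf{TD\Psi}^T)\ \text{ for all }\mathbf d,\qquad2\ln L=(1+o(1))\,c^2\Lambda.$$

*Proof.* For three of the pairs we use the $L=\lfloor n/2\rfloor+1$ levels $n/2\le j\le n$. On each dyadic interval $I$ of length $2^j$, take the following orthonormal basis.

- For $(\mathbf W,\mathbf H)$, take the normalized Walsh functions of $I$. Up to sign, these are the products of $|I|^{-1/2}\chi_I$ with rows of $\mathbf W$. Here $c=1$.
- For $(\mathbf F,\hat{\mathbf C})$, take the DCT basis of $I$. The first row of $\mathbf F$ is constant, so $c=1$.
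- For $(\mathbf F,\mathbf H)$, take the signed Hartley basis $|I|^{-1/2}\chi_I(i)(\cos+\sin)(2\pi ki/|I|)$, $0\le k<|I|$. Here $c=\sqrt2$.

Each level gives an orthonormal basis of $\mathbb R^N$ with entries at most $\sqrt2\,2^{-j/2}$ in modulus. Vectors from levels $j$ and $j'$ satisfy $|\langle\psi,\psi'\rangle|\le\sqrt2\,2^{-|j-j'|/2}$. Parseval's identity on each level then gives

$$\sum_{\psi'}|\langle\psi,\psi'\rangle|^3\le\sqrt2\sum_{k\in\mathbb Z}2^{-|k|/2}<9.$$

So (7) holds with $r=3$.

For $(\mathbf W,\mathbf C)$ and $(\mathbf W,\hat{\mathbf C})$, take the $N^2$ entrywise products $w_jc_k$, where $c_k$ are the rows of $\mathbf C$. Here $L=N$ and $c=1$. The first two conditions in (7) follow from the orthogonality of $\mathbf W$ and $\mathbf C$ and from $\|c_k\|_\infty\le\sqrt{2/N}$.

For the third, put $A(j,m)=N^{-1}|\sum_iw_j(i)\,e(mi/2N)|$. The product formula for cosines gives

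$$|\langle w_jc_k,w_{j'}c_{k'}\rangle|\le A(j\oplus j',k-k')+A(j\oplus j',k+k'),$$

where $\oplus$ is digitwise addition modulo 2. The sum defining $A$ factors over the digits of $i$, so

$$\sum_jA(j,m)^r=\prod_{l=0}^{n-1}f(2^lm/N),\qquad f(y)=\big|\cos\tfrac{\pi y}2\big|^r+\big|\sin\tfrac{\pi y}2\big|^r.$$

The function $f$ has period $1$ and is at most $1$. It is at most $\delta_r=2\cos^r(\pi/8)$ when the first two binary digits of the fractional part of $y$ differ. Summing the product over $m$ modulo $N$ therefore gives at most $2(1+\delta_r)^{n-1}$. Hence

$$\sum_{\psi'}|\langle\psi,\psi'\rangle|^r\le2^{r+1}(1+\delta_r)^{n-1}.$$

If $r$ is chosen with $1+\delta_r<2^\eta$, this is at most $N^\eta$ for large $N$. □

Lemmas 1 and 2 give $\log_2\mathcal N(\tau)\le N\phi(\tau^2/\Lambda)/(1-6\eta)$ for large $N$. This proves the upper bound in (6).

### 3.3. Lower Bound

We obtain many good masks by rounding the shrunken Golay sequence $\sqrt{1-\beta}\,\mathbf g$ to signs. Independent rounding has the right entropy but leaves a few large coefficients. The following procedure suppresses them at little cost in entropy.

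Fix $0<\eta\le1/10$ and put $\gamma=1-\eta$. For $\mathbf y\in[-1,1]^N$, let $\mathbb P_{\mathbf y}$ and $\mathbb E_{\mathbf y}$ refer to a vector $X$ of independent signs with mean $\mathbf y$.

**Definition 2.** *A function on $[-1,1]^N$ is* admissible *if it is a finite sum of terms $\prod_iA_i(y_i)^\gamma$, with each $A_i$ affine and nonnegative on $[-1,1]$.*

*A* group *consists of a set $I$ of coordinates, a budget $b\ge|I|^{-1/2}$, and a nonempty finite set $\mathcal R$ of real vectors, called rows. Each row is supported in $I$ and has entries at most $|I|^{-1/2}$ in modulus.*

For example, $(\mathbb E_{\mathbf y}e^{\langle\mathbf a,X\rangle})^\gamma$ and $\mathbb P_{\mathbf y}(X=\mathbf z)^\gamma$ are admissible.

**Lemma 3.** *Consider finitely many groups such that, for each coordinate, the budgets of the groups containing it sum to at most $\eta/2$. Let $0<\delta\le1/4$. For each group, choose $t>0$ and put*

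$$Q=1+\frac{|\mathcal R|}{b|I|},\qquad\kappa=\ln(4Q/\delta).$$

*Let $\mathbf y^0\in[-1,1]^N$, and let $\Omega$ be admissible with $\Omega(\mathbf y^0)>0$. Then some $\mathbf d\in\{\pm1\}^N$ satisfies $\Omega(\mathbf d)\le2\Omega(\mathbf y^0)$ and, for every row $\mathbf a$ of every group,*

$$\langle\mathbf a,\mathbf d-\mathbf y^0\rangle\le\frac\kappa{\gamma t}+\frac1t\ln\mathbb E_{\mathbf y^0}e^{t\langle\mathbf a,X-\mathbf y^0\rangle}+6\sqrt{\delta\kappa}+2.\tag{17}$$

*Proof.* We move a point $\mathbf y$ from $\mathbf y^0$ to a vertex. A coordinate is *free* if $|y_i|<1$, and only free coordinates move. A group $\mathcal G$ with $k_{\mathcal G}$ free coordinates is *active* if $k_{\mathcal G}>|I|^{1/2}$. An active group is in *stage* $s\ge0$ if $\delta^{s+1}|I|<k_{\mathcal G}\le\delta^s|I|$.

*The potential of a group.* Suppose that $\mathcal G$ enters stage $s$ at the point $\mathbf y^*$. Put $t_0=t$, and $t_s=\sqrt{2(s+1)\kappa/(\gamma\delta^s)}$ for $s\ge1$. For the duration of the stage, let $\zeta=2Q/\delta^{s+1}$ and

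$$f_{\mathbf a}(\mathbf y)=\Big(\frac{\mathbb E_{\mathbf y}e^{t_s\langle\mathbf a,X\rangle}}{\mathbb E_{\mathbf y^*}e^{t_s\langle\mathbf a,X\rangle}}\Big)^\gamma,\qquad P_{\mathcal G}=\frac1{|\mathcal R|}\sum_{\mathbf a\in\mathcal R}G(f_{\mathbf a}),$$

where $G(z)=z+2|\mathcal R|\max(z/\zeta-1,0)^3$. Then $P_{\mathcal G}(\mathbf y^*)=1$. Wherever $P_{\mathcal G}\le2$, two facts hold.

(a) The number of rows with $f_{\mathbf a}\ge\zeta$ is at most $2|\mathcal R|/\zeta\le b\,\delta^{s+1}|I|$.

(b) Every row has $f_{\mathbf a}\le2\zeta$. Since $\ln(2\zeta)\le(s+1)\kappa$, Jensen's inequality gives

$$\langle\mathbf a,\mathbf y-\mathbf y^*\rangle\le\frac{(s+1)\kappa}{\gamma t_s}+\frac1{t_s}\ln\mathbb E_{\mathbf y^*}e^{t_s\langle\mathbf a,X-\mathbf y^*\rangle}.\tag{18}$$

*The moves.* Let $\Gamma$ be the number of groups. Put $\epsilon=1/((N+1)\Gamma+N)$, choose an integer $m$ with $\epsilon2^m\ge2$, and define

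$$U(\mathbf y)=\frac{\Omega(\mathbf y)}{\Omega(\mathbf y^0)}+\epsilon\sum_{\mathcal G\text{ active}}P_{\mathcal G}(\mathbf y)^m+\epsilon\,(N-|\mathbf y|^2).$$

A move replaces $\mathbf y$ by a minimizer of $U$ on the smallest closed face of the cube containing $\mathbf y$. The stages and potentials are updated after the move.

Initially $U\le1+\epsilon\Gamma+\epsilon N$. A move does not increase $U$, and an update increases it by at most $\epsilon\Gamma$. During the first $N$ moves, therefore, $U\le2$ and every $P_{\mathcal G}\le2$.

*Each move fixes a coordinate.* Suppose instead that the minimizer lies in the relative interior of a face of dimension $k\ge1$. At this point, let $V$ consist of the directions in the face that are orthogonal to $\nabla P_{\mathcal G}$ for every active group, and to $\nabla f_{\mathbf a}$ for every row counted in (a). An active group has $b\,k_{\mathcal G}\ge1$, so

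$$\operatorname{codim}V\le\sum_{\mathcal G}2b_{\mathcal G}k_{\mathcal G}\le\eta k.$$

For $\mathbf u\in V$, the chain rule gives

$$\partial_{\mathbf u}^2\big(P_{\mathcal G}^m\big)=\frac{mP_{\mathcal G}^{m-1}}{|\mathcal R|}\sum_{\mathbf a}G'(f_{\mathbf a})\,\partial_{\mathbf u}^2f_{\mathbf a}.$$

Each $f_{\mathbf a}$ and each term of $\Omega$ has the form $f=\prod_iA_i^\gamma$. Such a function either vanishes on the whole face or is positive on its relative interior. In the latter case, with $\omega_i=A_i'/A_i$,

$$\partial_{\mathbf u}^2f=\gamma f\Big(\gamma\langle\omega,\mathbf u\rangle^2-\sum_i\omega_i^2u_i^2\Big).$$

It follows that, for some positive semidefinite $k\times k$ matrix $\mathbf B$,

$$\partial_{\mathbf u}^2U=\mathbf u^T(\gamma\mathbf B-\mathbf\Delta)\mathbf u\quad(\mathbf u\in V),\qquad\mathbf\Delta=\operatorname{diag}(B_{ii}+2\epsilon).$$

The matrix $\mathbf\Delta^{-1/2}\mathbf B\mathbf\Delta^{-1/2}$ has trace less than $k$, so fewer than $\gamma k$ of its eigenvalues are at least $1/\gamma$. Thus $\gamma\mathbf B-\mathbf\Delta$ is negative definite on a subspace of dimension greater than $\eta k$. This subspace contains a nonzero vector of $V$, which contradicts minimality.

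*The outcome.* After at most $N$ moves we reach a vertex $\mathbf d$, and $U\le2$ gives $\Omega(\mathbf d)\le2\Omega(\mathbf y^0)$. It remains to add up the increases in $\langle\mathbf a,\mathbf y\rangle$.

By (18), stage $0$ contributes at most the first two terms of (17), both of which are nonnegative. In a stage $s\ge1$, at most $\delta^s|I|$ coordinates of $I$ are free, so Hoeffding's lemma bounds the logarithm in (18) by $t_s^2\delta^s/2$. These stages contribute at most

$$\sum_{s\ge1}\sqrt{2(s+1)\kappa\delta^s/\gamma}\le6\sqrt{\delta\kappa}.$$

Once the group is inactive, its remaining free coordinates contribute at most $2$. □

We now apply this procedure to the dyadic intervals.

**Lemma 4.** *Fix a pair from Table 1, and let $N$ be large in terms of $\eta$. Let $2/\Lambda\le\beta\le1$ and $\mathbf y^0=\sqrt{1-\beta}\,\mathbf g$. For every admissible $\Omega$ with $\Omega(\mathbf y^0)>0$, some $\mathbf d\in\{\pm1\}^N$ satisfies*

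$$\Omega(\mathbf d)\le2\Omega(\mathbf y^0),\qquad\mu(\mathbf{TD\Psi}^T)\le(1+5\eta)\sqrt{\beta\Lambda}+C_\eta,$$

*where $C_\eta$ depends only on $\eta$.*

*Proof.* Let $\nu$ be the norm assigned to the pair in (3). For $\nu_W$, $\nu_F$ and $\nu_{WF}$ respectively, put

$$(\sigma^2,\lambda)=(1,\ln n),\quad(\tfrac12,\ln n),\quad(\tfrac12,\ln N).$$

Let $\rho=\sqrt{2\sigma^2\beta\lambda}$, which is at least $1$. By (3) and Table 1, it suffices to achieve $\nu(\mathbf d)\le(1+5\eta)\rho+\mathcal O(1)$. Implied constants in this proof depend only on $\eta$.

*Choice of rows.* Choose a power of two $\ell_0\ge2$ such that the sum of $\ell^{-1/2}$ over all powers of two $\ell\ge\ell_0$ is at most $\eta/8$. On shorter intervals, (2) has modulus at most $\sqrt{\ell_0}$ for every mask. Now let $I$ be a dyadic interval of length $\ell\ge\ell_0$.

For $\nu_W$, the rows are the $2\ell$ signed and normalized Walsh functions of $I$. For the other two norms, fix an integer $q\ge4$ with $(1-\pi/q)\cos(\pi/q)\ge1/(1+\eta)$. For each allowed pattern $s$ on $I$, up to sign, take the $q^2\ell$ rows

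$$a_i=\ell^{-1/2}s(i)\cos2\pi(i\theta+\omega),\qquad\theta\in\tfrac1{q\ell}\mathbb Z/\mathbb Z,\quad\omega\in\tfrac1q\mathbb Z/\mathbb Z.$$

By Bernstein's inequality for trigonometric polynomials, restricting $\theta$ to this grid loses at most a factor $1-\pi/q$. Restricting the phase loses at most a factor $\cos(\pi/q)$. Hence, for any real vector $\mathbf z$ in place of $\mathbf d$, the sums (2) on $I$ are bounded in modulus by $(1+\eta)\max_{\mathbf a}\langle\mathbf a,\mathbf z\rangle$.

Call a row *regular* if $|\mathbf a|^2\le(1+\eta)\sigma^2$, and *exceptional* otherwise. All rows for $\nu_W$ are regular. For the other norms, summing a geometric series gives

$$|\mathbf a|^2\le\frac12+\frac1{4\ell\operatorname{dist}(2\theta,\mathbb Z)},$$

so each pattern has only $\mathcal O(1)$ exceptional rows.

*Choice of groups.* The regular rows of $I$ form one group, and its exceptional rows, if any, form another. Give each group the budget $b=\ell^{-1/2}+\eta/(8n)$. The budgets at any coordinate sum to at most $\eta/2$. Take $\delta=\lambda^{-2}$.

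Under $\mathbb P_{\mathbf y^0}$, every sign has variance $\beta$. The inequality $e^z\le1+z+\frac12z^2e^{|z|}$ therefore gives

$$\frac1t\ln\mathbb E_{\mathbf y^0}e^{t\langle\mathbf a,X-\mathbf y^0\rangle}\le\frac t2\,\beta|\mathbf a|^2e^{2t/\sqrt\ell}.\tag{19}$$

*Regular groups with $\ell>\lambda^4$.* Here $Q=\mathcal O(n)$ for $\nu_W$ and $\nu_F$, and $Q=\mathcal O(nN)$ for $\nu_{WF}$. In all cases $\kappa\le(1+\eta)\lambda$. Take $t=2\lambda/\rho$, so that $e^{2t/\sqrt\ell}\le e^{4/\lambda}\le1+\eta$. By (19), the first two terms of (17) sum to at most

$$\frac{1+\eta}{1-\eta}\cdot\frac\rho2+(1+\eta)^2\,\frac\rho2\le(1+3\eta)\rho.$$

*All other groups.* If $\ell\le\lambda^4$, then $Q=\mathcal O(\ell^{3/2})=\mathcal O(\lambda^6)$. An exceptional group has $Q=\mathcal O(1)$ for $\nu_F$, and $Q=\mathcal O(n)=\mathcal O(\lambda)$ for $\nu_{WF}$. In all these cases $\kappa\le9\ln\lambda$. Take $t=\frac18\ln\lambda$. Since $\beta\le\sqrt\beta\le\rho/\sqrt\lambda$, the first two terms of (17) sum to at most

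$$80+\tfrac1{16}\beta\lambda^{1/4}\ln\lambda\le80+\rho.$$

Finally, $6\sqrt{\delta\kappa}\le1$ for every group. Lemma 3 therefore gives a mask with $\Omega(\mathbf d)\le2\Omega(\mathbf y^0)$ and $\langle\mathbf a,\mathbf d-\mathbf y^0\rangle\le(1+3\eta)\rho+83$ for all rows. Since $\nu(\mathbf y^0)\le\sqrt2$ by (4), we conclude that $\nu(\mathbf d)\le(1+5\eta)\rho+\mathcal O(1)$. □

*Proof of the lower bound in Theorem 1.* The rows of $\mathbf C$ are among those of $\hat{\mathbf C}$, so it suffices to treat the pairs in Table 1. Put $\beta=(1-5\eta)^2\tau^2/\Lambda$. If $\tau_0$ is large in terms of $\eta$, then Lemma 4 applies and returns a mask of coherence at most $(1-25\eta^2)\tau+C_\eta\le\tau$.

Let $p=(1-\sqrt{1-\beta})/2\ge\beta/4$, and let $\Delta(\mathbf z)$ be the Hamming distance from $\mathbf z$ to $\mathbf g$. Under $\mathbb P_{\mathbf y^0}$, the variable $\Delta(X)$ is binomial with parameters $N$ and $p$. Let $\mathcal M$ be the set of masks with coherence at most $\tau$ and $\Delta\ge\gamma pN$. Use the admissible function

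$$\Omega(\mathbf y)=\big(\mathbb E_{\mathbf y}e^{\eta(\gamma pN-\Delta(X))}\big)^\gamma+\sum_{\mathbf z\in\mathcal M}\mathbb P_{\mathbf y}(X=\mathbf z)^\gamma.$$

Every mask of coherence at most $\tau$ has $\Omega\ge1$. This comes from the sum if the mask lies in $\mathcal M$, and from the first term otherwise. Lemma 4 thus forces $\Omega(\mathbf y^0)\ge1/2$.

At $\mathbf y^0$, the first term is at most $\exp(-\gamma\eta^2pN/2)$. This is at most $1/4$, since $pN\ge N/(2\Lambda)$. For $\mathbf z\in\mathcal M$, the inequality $p\le1/2$ gives

$$\mathbb P_{\mathbf y^0}(X=\mathbf z)\le p^{\gamma pN}(1-p)^{N-\gamma pN}\le2^{-\gamma Nh(p)}.$$

Hence $|\mathcal M|\,2^{-\gamma^2N\phi(\beta)}\ge1/4$, and concavity of $\phi$ yields

$$\log_2\mathcal N(\tau)\ge(1-\eta)^2(1-5\eta)^2\,N\phi(\tau^2/\Lambda)-2.$$

As $N\phi(\tau^2/\Lambda)\ge N/\Lambda\to\infty$, the theorem follows by taking $\eta$ small. □

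**Connections with existing work** The closest earlier counting result is due to Spencer [7]. He showed that exponentially many sign sequences have Fourier transform $\mathcal O(\sqrt N)$. This gives bounded coherence at positive rate for the single pair $(\mathbf F,\mathbf C)$. Theorem 1 shows that this is impossible for the Haar wavelet, for variable block sizes and for Hadamard sampling of the DCT. General lower bounds on the number of low-discrepancy colorings appear in [8]. The qualitative conflict between entropy and uniformly small Fourier sums is reflected in the central limit theorems of [9, 10]. We are not aware of an earlier determination of the rate function in (6) or of the $\sqrt{\ln\ln N}$ threshold.

Lemma 3 combines several known ideas from discrepancy theory:

- freezing the rows that become large [11];
- moving orthogonally to the gradient of an exponential potential [12];
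- choosing directions that behave like independent rounding [13, 14];
- minimizing a potential on the cube [15, 16].

We arrange these so that every interval has its own budget and the leading constant is preserved. In Lemma 1, Step 2 uses Maurey's sampling argument. The use of Riesz products for discrepancy lower bounds goes back to Halász [17].

## 4. APPLICATIONS

### 4.1. Random Masks

Call a random mask *$\alpha$-sub-Gaussian* if $\mathbb Ee^{\langle\mathbf a,\mathbf d\rangle}\le2e^{\alpha|\mathbf a|^2/2}$ for all $\mathbf a\in\mathbb R^N$. Independent signs have this property with $\alpha=1$. By a union bound, any such mask has coherence $\mathcal O(\sqrt{\alpha\log N})$ with any fixed orthonormal basis, with high probability. The next result determines how incoherent it can also be with a preferred transform.

**Corollary 1.** *Fix a pair from Table 1.*

(i) *For every $\varepsilon>0$ and all large $N=2^n$, some $(1+\varepsilon)$-sub-Gaussian mask satisfies $\mu(\mathbf{TD\Psi}^T)\le(1+\varepsilon)\sqrt\Lambda$ with probability one.*

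(ii) *Fix $\alpha\ge1$ and $\beta>0$ with $\phi(\beta)<1/(2\alpha\ln2)$. There is a $c>0$ such that, for all large $N=2^n$, every $\alpha$-sub-Gaussian mask satisfies $\mathbb P\big(\mu(\mathbf{TD\Psi}^T)\le\sqrt{\beta\Lambda}\big)\le e^{-cN}$.*

*Proof.* (i) Take $\eta$ small in terms of $\varepsilon$. Given finitely many vectors $\mathbf a$ with probability weights $p_{\mathbf a}$, apply Lemma 4 with $\beta=1$ and

$$\Omega(\mathbf y)=\sum_{\mathbf a}p_{\mathbf a}\,e^{-|\mathbf a|^2/(2\gamma)}\big(\mathbb E_{\mathbf y}e^{\langle\mathbf a,X\rangle/\gamma}\big)^\gamma.$$

Since $\Omega(\mathbf 0)\le1$, some mask of coherence at most $(1+\varepsilon)\sqrt\Lambda$ satisfies

$$\sum_{\mathbf a}p_{\mathbf a}\,e^{\langle\mathbf a,\mathbf d\rangle-|\mathbf a|^2/(2\gamma)}\le2.$$

By the minimax theorem, one distribution on such masks satisfies $\mathbb Ee^{\langle\mathbf a,\mathbf d\rangle}\le2e^{|\mathbf a|^2/(2\gamma)}$ for each of the given vectors. The set of distributions is compact, so one distribution works for all $\mathbf a$.

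(ii) For a sign vector $\mathbf z$, taking $\mathbf a=\mathbf z/\alpha$ gives $\mathbb P(\mathbf d=\mathbf z)\le2e^{-N/(2\alpha)}$. Multiply this by the upper bound for $\mathcal N(\sqrt{\beta\Lambda})$ in Theorem 1. □

For Fourier sampling, the mask in (i) needs $\mathcal O(K\log N\log\log N)$ measurements for a fixed Haar-sparse signal. It also keeps the $\mathcal O(K\log^2N)$ guarantee of independent signs in any other fixed basis. By (ii), the factor $\log\log N$ cannot be removed from the squared coherence within this class of masks.

### 4.2. Sequences with the Square-Root Property

**Corollary 2.** *Suppose that an infinite $\pm1$ sequence satisfies $|\sum_{i\in I}d_i\,e(i\theta)|\le C\sqrt{|I|}$ for every interval $I$ and every real $\theta$. Then it has at most $\exp(\mathcal O_C(N\ln\ln\ln N/\ln\ln N))$ distinct blocks of length $N=2^n$, for large $n$. In particular, its topological entropy is zero.*

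*Proof.* Every block is a mask with $\mu(\mathbf{FDH}^T)\le\sqrt2\,C$. Apply Theorem 1 with $\varepsilon=1/2$ and $\tau=\max(\tau_0,\sqrt2\,C)$. □

## 5. CONCLUSIONS

We have determined the asymptotic trade-off between the coherence and the number of one-dimensional binary masks in Fourier and Hadamard imaging, for the Haar wavelet and the variable-size block DCT. Bounded coherence forces a vanishing rate. Rounding a shrunken Golay sequence attains the optimal exponent, up to a factor $1-\varepsilon$, throughout the range $\tau_0(\varepsilon)\le\tau\le\sqrt\Lambda$.

The results are asymptotic. They give no useful constants at practical image sizes and no efficient encoder. They also do not determine the count at the Golay level $\tau=\sqrt2$. Finally, Corollary 1 concerns sub-Gaussian masks. Whether a distribution of much smaller entropy can combine universality with bounded Haar coherence remains open.
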